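\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\expsmall}{O(e^{-\varepsilon t})}
\DeclareMathOperator{\ord}{ord}

\title{On the Infinite Zeros Problem at Low Order:\\ A Short Proof by Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Infinite Zeros Problem asks whether the solution $f$ of a homogeneous
linear differential equation, with constant real algebraic coefficients and
real algebraic initial values, vanishes at infinitely many times $t\geq 0$.
Chonev, Ouaknine and Worrell proved it decidable at order at most $7$ through a
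case analysis of the characteristic roots. We give a short proof based on a
single test. Multiply by $\lambda\in(0,1)$ those oscillations of $f$ that are
incommensurable with a chosen leading one, let the phases range over a torus,
and ask whether the result is ultimately positive for every $\lambda$. The test
is decidable at every order, and at order at most $7$ it holds exactly when $f$
is ultimately positive. At order $8$ it is exact outside one explicit family,
so we also recover the same authors' later extension to that order.
\end{abstract}

\section{Introduction}

Suppose that a state vector evolves according to
$\boldsymbol{x}'=M\boldsymbol{x}$, and that we want to know whether it meets
the hyperplane $\boldsymbol{v}^T\boldsymbol{x}=0$ again and again. By the
Cayley--Hamilton theorem, $f=\boldsymbol{v}^T\boldsymbol{x}$ obeys a scalar
equation
\begin{equation}\label{eq:ode}
f^{(n)}+a_{n-1}f^{(n-1)}+\dots+a_0f=0 .
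\end{equation}
This leads to the \emph{Infinite Zeros Problem} at order $n$. Its input consists
of real algebraic numbers $a_0,\dots,a_{n-1}$ and $f(0),\dots,f^{(n-1)}(0)$, and
the question is whether $f(t)=0$ for infinitely many $t\geq0$.

Chonev, Ouaknine and Worrell~\cite[Theorem~9]{COW16} showed that the problem is
decidable for $n\leq7$. The purpose of this paper is to give a simpler proof of
their theorem.

Call $f$ \emph{ultimately positive} if $f(t)>0$ for all large $t$. Since $f$ is
analytic, it has finitely many zeros on $[0,\infty)$ exactly when $f$ or $-f$ is
ultimately positive. A familiar sufficient condition for ultimate positivity
comes from replacing the phases of the oscillations by variables on a torus. It
is not necessary. The function
\[
1-\cos t+e^{-t}\bigl(1-\cos(\sqrt2\,t)\bigr)-e^{-2t}
\]
has order $7$ and is ultimately positive, yet
$1-\cos x+e^{-t}(1-\cos y)-e^{-2t}$ is always negative at $x=y=0$.

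We repair the condition by damping. We fix a frequency that occurs in the
leading part of $f$, and multiply every oscillation incommensurable with it by
$\lambda\in(0,1)$. In the example this gives
\[
1-\cos x+e^{-t}(1-\lambda\cos y)-e^{-2t},
\]
which, for each $\lambda$, is positive on the whole torus once $t$ is large. We
say that $f$ \emph{passes the damping test}. At every order the test is
decidable and every ultimately positive $f$ passes it
(Theorem~\ref{thm:test}). At order at most $7$ the converse holds
(Theorem~\ref{thm:main}). The decision procedure therefore consists of running
the test on $f$ and on $-f$.

Section~\ref{sec:eight}, which is not needed for the main theorem, carries the
argument to order $8$. We do not revisit the other main result of~\cite{COW16},
that decidability at order $9$ would make the Lagrange constants of real
algebraic numbers computable.

\subsection{Related Work}

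The proof in~\cite{COW16} first treats commensurable frequencies. It then
branches on the number of dominant roots, on their multiplicities and on the
subdominant roots, and settles the branches in seven lemmas. It also imports two
theorems on zeros from Bell, Delvenne, Jungers and Blondel~\cite{BDJB10} and
uses the Gelfond--Schneider theorem. Here the branches are replaced by one test
and one lower bound, Lemma~\ref{lem:three}. For the main theorem we quote only
the theorems of Kronecker and Baker and textbook semi-algebraic geometry. Of
these tools, only the \L{}ojasiewicz inequality is not already used
in~\cite{COW16}. Decidability at order $8$ is due to the same
authors~\cite{COW23}; our detailed comparison is with~\cite{COW16} only.

Several ingredients are borrowed, and we reprove them in the form we need.
Lemma~\ref{lem:baker} is a version of \cite[Lemma~13]{BDJB10}.
Proposition~\ref{prop:tame} and Lemma~\ref{lem:rate} are variants of
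\cite[Proposition~5]{COW16} and \cite[Lemma~8]{COW16b}. The idea of making the
trajectory cross a continuous semi-algebraic curve, used in
Theorem~\ref{thm:test}, comes from the commensurable case
\cite[Theorem~8]{COW16}. The finiteness claim in Lemma~\ref{lem:three} is a case
of the Zero-Dimensionality Lemma of Ouaknine and Worrell~\cite{OW14}, who
likewise combine it with Baker's theorem.

The undamped test ($\lambda=1$) asks whether an orbit cone avoids a halfspace.
Almagor, Kelmendi, Ouaknine and Worrell~\cite[Theorem~4.1]{AKOW20} proved such
questions decidable. Perturbations also underlie the robust positivity problems
of~\cite{ABGV22,Neu23}, which concern the behaviour of all nearby instances.
Our contribution is a particular one-parameter perturbation that, at low order,
decides the unperturbed problem.

\section{Mathematical Background}

Throughout, $\varepsilon$ denotes a positive constant that may change from one
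occurrence to the next. None of the constants in our estimates has to be
computed.

\subsection{Solutions and Their Lifts}\label{sec:lifts}

Let $f\not\equiv0$ be an instance of the problem. By the standard solution
formula (see \cite[Theorem~7]{BDJB10}), we can compute an expression of $f$ as a
finite sum of \emph{terms}
\[
A\,t^de^{rt}\cos(\nu t+\varphi)
\]
with distinct triples $(d,r,\nu)$. Here $d\geq0$ is an integer, $A>0$, $r$ and
$\nu\geq0$ are real algebraic, $\varphi$ is real with $e^{i\varphi}$ algebraic,
and $\cos\varphi=\pm1$ if $\nu=0$. The nonzero numbers $\nu$ are the
\emph{frequencies}. Two of them are \emph{commensurable} if their ratio is
rational.

Such a term forces $r\pm i\nu$ to be characteristic roots of~\eqref{eq:ode}, of
multiplicity at least $d+1$. The \emph{roots} of a sum of terms $g$ are those
forced in this way, and its \emph{order} $\ord g$ is their number, counted with
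multiplicity. Thus $\ord f\leq n$, and orders add for sums with no common root.

A \emph{frequency basis} is a list $\omega_0,\dots,\omega_m$ of positive real
algebraic numbers, linearly independent over $\Q$, of which every frequency is
an integer combination. Put
\[
\T=\R/2\pi\Z,\qquad \bom=(\omega_1,\dots,\omega_m),\qquad
z(t)=(\omega_0t,\bom t)\in\T\times\T^m .
\]
Replacing $z(t)$ inside the cosines by a variable $z=(x,y)$ gives the
\emph{lift} $F(t,z)$ of $f$, so that $f(t)=F(t,z(t))$. The terms, frequencies,
roots and order of a lift are those of the function lifted. A
\emph{trigonometric polynomial} will mean the lift of a sum of terms with
$d=r=0$; in particular its coefficients are algebraic. Its constant term is its
mean over the torus. Hence
\begin{equation}\label{eq:count}
\text{a nonnegative trigonometric polynomial with $k\geq1$ frequencies has order $2k+1$.}
\end{equation}

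Collecting the terms for which $(r,d)$ is lexicographically largest, we get
\[
F(t,z)=t^de^{rt}\bigl(\Phi(z)+o(1)\bigr)
\]
uniformly in $z$. The nonzero trigonometric polynomial $\Phi$ is the
\emph{leading part} of $F$. We have $\ord F\geq(d+1)\ord\Phi$, and if $d=0$ then
the error $o(1)$ is $\expsmall$.

\subsection{Number-Theoretic Tools}

\begin{theorem}[Kronecker; see {\cite[Theorem~442]{HW}}]\label{thm:kronecker}
If the real numbers $\omega_0,\dots,\omega_m$ are linearly independent over
$\Q$, then every point of $\T^m$ is the limit of a subsequence of
$(2\pi k\bom/\omega_0)_{k\geq1}$.
\end{theorem}

Taking $t=(x+2\pi k)/\omega_0$ shows that the trajectory $z(t)$ is dense in
$\T^{m+1}$.

\begin{theorem}[Baker {\cite[Theorem~3.1]{Baker}}]
Fix logarithms $L_1,\dots,L_k$ of nonzero algebraic numbers, and an integer $D$.
There is a constant $C$ such that, for all algebraic $\beta_1,\dots,\beta_k$ of
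degree at most $D$ and height at most $H\geq2$, the number
$\Lambda=\sum_j\beta_jL_j$ is either zero or satisfies $|\Lambda|>H^{-C}$.
\end{theorem}

Here the height is the largest absolute value of a coefficient of the minimal
polynomial over $\Z$.

\begin{lemma}\label{lem:baker}
Let $a,b>0$ be algebraic with $a/b\notin\Q$, and let $\varphi,\psi$ be real with
$e^{i\varphi},e^{i\psi}$ algebraic. There is an $N$ such that
$|e^{iat}-e^{i\varphi}|+|e^{ibt}-e^{i\psi}|\geq t^{-N}$ for all large $t$.
\end{lemma}

\begin{proof}
Write $at=\varphi+2\pi k+\delta$ and $bt=\psi+2\pi l+\delta'$, with $k,l\in\Z$
and $|\delta|,|\delta'|\leq\pi$. Eliminating $t$ gives
\[
\Lambda:=b\cdot i\varphi-a\cdot i\psi+2(bk-al)\cdot i\pi=i(a\delta'-b\delta).
\]
Since $a/b\notin\Q$, at most one pair $(k,l)$ makes $\Lambda$ vanish, so
$\Lambda\neq0$ for large $t$. Since $k,l=O(t)$, the coefficients have bounded
degree and height $t^{O(1)}$. Baker's theorem therefore bounds
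$|\delta|+|\delta'|$ below by a fixed power of $1/t$. Finally,
$|e^{i\delta}-1|\geq2|\delta|/\pi$, and likewise for $\delta'$.
\end{proof}

\subsection{Semi-Algebraic Sets}

We identify $\T$ with the unit circle in $\R^2$. A lift is then a polynomial,
with real algebraic coefficients, in the coordinates of $z$ and of
\[
u(t)=(t,e^{r_1t},\dots,e^{r_kt}),
\]
where the $r_j$ are the real parts of the roots. We use three standard facts.
\begin{itemize}
\item \emph{Quantifier elimination}~\cite{Tarski}. Sets that are first-order
definable in the ordered field $\R$ are semi-algebraic, and effectively so if
the coefficients are real algebraic. In particular, the points of a finite set
defined with such coefficients are algebraic.
\item \emph{Cell decomposition}~\cite[Chapter~3]{vdD}. The domain of a
semi-algebraic function is a finite union of semi-algebraic sets on each of
which the function is continuous.
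\item \emph{The \L{}ojasiewicz inequality}~\cite[Corollary~2.6.7]{BCR}. If $g,h$
are continuous semi-algebraic functions on a compact semi-algebraic set, and $h$
vanishes wherever $g$ does, then $|h|^N\leq C|g|$ for some $N,C>0$.
\end{itemize}

\begin{proposition}\label{prop:tame}
\leavevmode
\begin{enumerate}
\item[(a)] Let $S\subseteq\R\times\R^{k+1}$ be semi-algebraic. For each
$\lambda\in\R$, the statement $(\lambda,u(t))\in S$ is either true for all large
$t$ or false for all large $t$. If $S$ is given with real algebraic
coefficients, the set of $\lambda$ of the first kind is semi-algebraic and
computable.
\item[(b)] If $g:\R^{k+1}\to\R$ is bounded and semi-algebraic, then $g(u(t))$ is
continuous for large $t$ and converges as $t\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A polynomial in $(\lambda,u(t))$ expands as
$\sum_{s,d}c_{s,d}(\lambda)\,t^de^{st}$, where the $c_{s,d}$ are polynomials.
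For large $t$ it has the sign of the nonzero $c_{s,d}(\lambda)$ with
lexicographically largest $(s,d)$, and it is zero if there is none. The
exponents $s$ are algebraic and can be compared. Apply this to each polynomial
in the description of $S$.

(b) By (a), $u(t)$ eventually stays in one of the sets on which $g$ is
continuous. Also by (a), for each real $c$ the inequality $g(u(t))>c$ is
eventually true or eventually false. So the upper and lower limits agree.
\end{proof}

\section{The Damping Test}

In this section $f\not\equiv0$ has arbitrary order. Pick a frequency of its
leading part $\Phi$, or the number $1$ if $\Phi$ is constant. Extend it by
frequencies of $f$ to a maximal $\Q$-linearly independent list, and divide the
list by a suitable positive integer. This computes a frequency basis in which
\emph{some frequency of $\Phi$ is a multiple of $\omega_0$, unless $\Phi$ is
constant}. Split the lift as
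\[
F(t,x,y)=U(t,x)+V(t,x,y),
\]
where $U$ consists of the terms that do not involve $y$. Thus $V$ consists of
the terms whose frequencies are incommensurable with $\omega_0$. It has mean
zero in $y$, and it has even order since it has no real root.

We say that $f$ \emph{passes the damping test} if for every $\lambda\in(0,1)$
there is a $T$ such that
\begin{equation}\label{eq:test}
U(t,x)+\lambda V(t,x,y)>0
\qquad\text{for all $t\geq T$ and all $(x,y)\in\T^{m+1}$.}
\end{equation}

\begin{theorem}\label{thm:test}
At every order, it is decidable whether $f$ passes the damping test. If $f$ is
ultimately positive, then it passes.
\end{theorem}

\begin{proof}
Positivity of $U+\lambda V$ on the whole torus is an effectively semi-algebraic
condition on $(\lambda,u(t))$. By Proposition~\ref{prop:tame}(a) we can compute
the set of $\lambda$ for which it eventually holds, and check whether this set
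contains $(0,1)$.

Now suppose that the test fails at some $\lambda\in(0,1)$. By
Proposition~\ref{prop:tame}(a), the minimum of $U+\lambda V$ over the torus is
at most $0$ for all large $t$. Let $(x(t),y(t))$ be the minimiser that is
lexicographically least in $\R^{2m+2}$. It is a semi-algebraic function of
$u(t)$, so by Proposition~\ref{prop:tame}(b) it is eventually continuous and has
a limit $(x^*,y^*)$. Represent the angle $x(t)$ by a continuous, convergent real
function.

We can match the first coordinate of the minimiser exactly and the others
approximately. By the intermediate value theorem, for every large integer $k$
there is a time $t_k$ with
\[
\omega_0t_k=x(t_k)+2\pi k .
\]
Then $t_k=(x^*+2\pi k)/\omega_0+o(1)$. By Theorem~\ref{thm:kronecker} we may
pass to a subsequence along which $\bom t_k\to y^*$ in $\T^m$. The distance from
$\bom t_k$ to $y(t_k)$ then tends to $0$.

The damping absorbs this error. The functions $G_k=V(t_k,x(t_k),\cdot\,)$ lie in
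one finite-dimensional space of smooth functions of mean zero on $\T^m$. On the
unit sphere of that space, $G\mapsto\min G$ is continuous and negative. By
compactness and scaling, every $G$ in the space has Lipschitz constant at most
$C\,|\min G|$, with $C$ fixed. Since $G_k$ attains its minimum at $y(t_k)$, for
large $k$ in the subsequence we have
\[
G_k(\bom t_k)\leq\min G_k+(1-\lambda)\,|\min G_k|=\lambda G_k(y(t_k)).
\]
Therefore
\[
f(t_k)=U(t_k,x(t_k))+G_k(\bom t_k)
\leq U(t_k,x(t_k))+\lambda V(t_k,x(t_k),y(t_k))\leq0,
\]
and $f$ is not ultimately positive.
\end{proof}

\section{Decidability up to Order 7}

The converse rests on Lemma~\ref{lem:three}, proved at the end of this section.
That lemma says that a nonnegative trigonometric polynomial with at most three
frequencies, not all commensurable, is eventually at least $t^{-N}$ along the
trajectory.

\begin{theorem}\label{thm:main}
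An instance $f\not\equiv0$ of order at most $7$ is ultimately positive if and
only if it passes the damping test. Consequently, one can decide the Infinite
Zeros Problem for all equations~\eqref{eq:ode} with $n\leq7$.
\end{theorem}

\begin{proof}
The zero function is recognised from its initial values. Any other $f$ has
finitely many zeros exactly when $f$ or $-f$ is ultimately positive. In view of
Theorem~\ref{thm:test}, it is therefore enough to derive a contradiction from
the assumption that $f$ passes the test while
\[
B=\{t\geq0: f(t)\leq0\}
\]
is unbounded. Dividing by an exponential, we may assume that
$F=t^d(\Phi+o(1))$. Averaging~\eqref{eq:test} over $y$ shows that $U(t,x)>0$ for
all $x$ once $t$ is large. In particular $V\neq0$.

There are five steps. For later use, note that only Steps 2 and 4 need
$\ord f\leq7$; the others need only $\ord f\leq8$.

\medskip\noindent
\emph{Step 1: $\Phi$ is nonnegative and has a zero.}
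Divide~\eqref{eq:test} by $t^d$, let $t\to\infty$, and then let $\lambda\to1$.
This gives $\Phi\geq0$. If $\Phi$ had no zero on the torus, $B$ would be
bounded. So $\Phi$ is not constant. It has a positive constant term and, by the
choice of basis, a frequency in $\Z\omega_0$. The corresponding terms of $F$
belong to $U$, so $\ord U\geq3(d+1)$.

\medskip\noindent
\emph{Step 2: $d=0$.}
Indeed, $3(d+1)+2\leq\ord U+\ord V\leq7$.

\medskip\noindent
\emph{Step 3: localisation at a zero of $\Phi$.}
Since $d=0$, we have $F=\Phi+\expsmall$. Hence
\begin{equation}\label{eq:small}
\Phi(z(t))=\expsmall\qquad(t\in B).
\end{equation}
By~\eqref{eq:count}, $\Phi$ has at most three frequencies. By~\eqref{eq:small}
and Lemma~\ref{lem:three} they are commensurable, so $\Phi$ depends on $x$
alone. Write $U=\Phi+W$. Then $W\neq0$, because $U>0$ while $\Phi$ has a zero.
As $\Phi$, $W$ and $V$ have pairwise disjoint sets of roots,
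\begin{equation}\label{eq:orders}
\ord f=\ord\Phi+\ord W+\ord V,\qquad
\ord\Phi\geq3,\quad\ord W\geq1,\quad\ord V\in\{2,4\}.
\end{equation}

Being a nonzero Laurent polynomial in $e^{ix}$, the function $\Phi$ has finitely
many zeros $x_0$. Each has finite multiplicity, and each $e^{ix_0}$ is
algebraic. By~\eqref{eq:small}, after replacing $B$ by an unbounded subset, one
of these zeros satisfies
\begin{equation}\label{eq:near}
e^{i\omega_0t}=e^{ix_0}+\expsmall\qquad(t\in B).
\end{equation}
Let $\Psi$ be the leading part of $W+V$, and freeze its first variable:
\[
W+V=t^{d'}e^{-st}\bigl(\Psi(x,y)+o(1)\bigr),\qquad \Psi_0(y)=\Psi(x_0,y).
\]
Since $\Phi(x_0)=0$, putting $x=x_0$ in~\eqref{eq:test} and taking limits as in
Step~1 gives $\Psi_0\geq0$.

\medskip\noindent
\emph{Step 4: $\Psi_0$ is not identically zero.}
By~\eqref{eq:orders} and $\ord f\leq7$, $V$ is a single term and $\ord W\leq2$.
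If $V$ contributes to $\Psi$, then $\Psi_0$ is not constant. Otherwise $\Psi$ is
the leading part of $W$. In that case either $W$ has only real roots, and $\Psi$
is a nonzero constant, or $W=e^{-st}\Psi$ is a single term, and
$\Psi_0=e^{st}U(t,x_0)>0$.

\medskip\noindent
\emph{Step 5: the contradiction.}
For $t\in B$ we have $W+V\leq-\Phi\leq0$ at the point $z(t)$. Together
with~\eqref{eq:near}, this gives
\[
0\leq\Psi_0(\bom t)\leq o(1)\qquad(t\in B),
\]
where the bound is $\expsmall$ if $d'=0$. So $\Psi_0$ is not a positive
constant, and by Step~4 it is not constant at all. Freezing a variable cannot
increase the order, so $\ord\Psi\geq\ord\Psi_0\geq3$ by~\eqref{eq:count}. Then
$3(d'+1)\leq\ord(W+V)\leq5$, whence $d'=0$. It follows that
\[
\Theta(x,y)=\Phi(x)+\Psi_0(y)
\]
satisfies $\Theta(z(t))=\expsmall$ for $t\in B$. But $\Theta$ is a nonnegative
trigonometric polynomial of order at most $\ord f$, so it has at most three
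frequencies. They are not all commensurable, as neither summand is constant.
This contradicts Lemma~\ref{lem:three}.
\end{proof}

\subsection{At most three oscillations}

\begin{lemma}\label{lem:three}
Let $\Theta\geq0$ be a trigonometric polynomial, in the sense of
Section~\ref{sec:lifts}, with at most three frequencies, not all commensurable.
There is an $N$ such that $\Theta(z(t))\geq t^{-N}$ for all large $t$.
\end{lemma}

\begin{proof}
We may use a frequency basis with the same $\Q$-span as the frequencies
$\nu_1,\dots,\nu_k$ of $\Theta$, since the new lift is still nonnegative by
density of the trajectory. Then $2\leq m+1\leq k\leq3$, and
\[
\Theta(z)=c+\sum_{j=1}^kA_j\cos\theta_j,\qquad
\theta_j=\ell_j\cdot z+\varphi_j,
\]
where $c>0$ and the integer vectors $\ell_j$ span $\R^{m+1}$. In particular,
only finitely many $z\in\T^{m+1}$ give any prescribed values of
$\sin\theta_1,\dots,\sin\theta_k$.

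We claim that the zero set $Z$ of $\Theta$ is finite. A zero is a minimum, so
the gradient vanishes there:
\[
\sum_jA_j\sin\theta_j\;\ell_j=0 .
\]
If the $\ell_j$ are linearly independent, all the sines vanish and the claim
follows. Otherwise $k=3$ and $m=1$. The linear relations among the $\ell_j$ are
then the multiples of one nonzero integer vector $(n_1,n_2,n_3)$, which also
satisfies $\sum_jn_j\nu_j=0$. So at a zero we have $A_j\sin\theta_j=\mu n_j$ for
some real $\mu$ and all $j$, and $\mu$ is a root of
\[
R(\mu)=\prod_{\sigma\in\{\pm1\}^3}
\Bigl(c+\sum_{j=1}^3\sigma_j\sqrt{A_j^2-n_j^2\mu^2}\Bigr).
\]
The product is even in each square root, so $R$ is a polynomial. To see that
$R\neq0$, put $\mu=i\tau$ and let $\tau\to+\infty$. A factor with
$\sum_j\sigma_j|n_j|\neq0$ tends to $\pm\infty$. If instead
$\sum_j\sigma_j|n_j|=0$, then no $n_j$ is zero, since otherwise two of the
distinct positive numbers $\nu_j$ would agree up to sign. Each square root is
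then $|n_j|\tau+o(1)$, and the factor tends to $c\neq0$. Thus there are finitely
many possible $\mu$, which proves the claim.

If $Z$ is empty, $\Theta$ has a positive minimum. Otherwise the points of $Z$
are algebraic. Lemma~\ref{lem:baker}, applied to the first two coordinates of
$z(t)$, bounds $\operatorname{dist}(z(t),Z)$ below by a power of $1/t$ for large
$t$. The \L{}ojasiewicz inequality, with $g=\Theta$ and
$h=\operatorname{dist}(\cdot,Z)$, completes the proof.
\end{proof}

\section{Decidability at Order 8}\label{sec:eight}

Call $f$ \emph{exceptional} if, up to a factor $ce^{rt}$ with $c>0$, it equals
\begin{equation}\label{eq:exc}
(t+\gamma)(1-\cos\xi)+\beta\sin\xi+A(1+\cos\theta),
\qquad\xi=at+\varphi,\quad\theta=bt+\psi,
\end{equation}
where $a,b,A>0$, $a/b\notin\Q$ and $\beta\neq0$. Whether $f$ is exceptional can
be read off from its terms.

\begin{theorem}\label{thm:eight}
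An instance $f$ of order $8$ is ultimately positive if and only if it passes the
damping test and is not exceptional. Consequently, one can decide the Infinite
Zeros Problem for all equations~\eqref{eq:ode} with $n\leq8$.
\end{theorem}

We need two further tools. The first is Chebyshev's theorem
\cite[Theorem~440]{HW}: for irrational $\vartheta$ and real $\kappa$, there are
infinitely many integers $k\geq1$ for which $k\vartheta-\kappa$ is within $3/k$
of an integer. The second is a rate of convergence.

\begin{lemma}\label{lem:rate}
Let $g$ be semi-algebraic, and suppose that
$\eta(t)=g(e^{r_1t},\dots,e^{r_kt})$ is defined for large $t$ and tends to $0$.
Then $\eta(t)=\expsmall$.
\end{lemma}

\begin{proof}
After a monomial substitution we may assume that the $r_j$ are linearly
independent over $\Q$. The graph of $g$ is semi-algebraic with empty interior,
so some nonzero polynomial vanishes on it. Distinct monomials in the $e^{r_jt}$
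are distinct exponentials. We thus obtain a nonempty finite sum
$\sum_sP_s(\eta(t))\,e^{st}=0$, with nonzero polynomials $P_s$. For the largest
$s$ this gives $P_s(\eta(t))=\expsmall$. Finally, $|P_s(\eta)|\geq c|\eta|^N$
near $\eta=0$, for some $c,N>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eight}]
First let $f$ be the function~\eqref{eq:exc}, and put
$t_k=(2\pi k-\varphi)/a$. By Chebyshev's theorem,
$\theta(t_k)\equiv\pi+O(1/t_k)$ modulo $2\pi$ for infinitely many $k$. For these
$k$, at the time $t=t_k-\beta/(at_k)$ we have $\xi\equiv-\beta/t_k$ and
$1+\cos\theta=O(t_k^{-2})$. So
\[
f(t)=\frac{\beta^2}{2t_k}-\frac{\beta^2}{t_k}+O(t_k^{-2}),
\]
which is negative for large $k$. Hence no exceptional function is ultimately
positive.

It remains to show that if $f$ passes the test but is not ultimately positive,
then it is exceptional. We follow the proof of Theorem~\ref{thm:main} and keep
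its notation. Since Steps 1, 3 and 5 remain valid, the conclusion of Step~2 or
of Step~4 must fail.

\medskip\noindent
\emph{Case I: $d\geq1$.}
By Step~1 we have $d=1$, the roots of $U$ are double roots $0,\pm ia$, and $V$
is a single term. Since $\Phi\geq0$ has a zero, after scaling by a positive
constant we can write
\[
U=(t+\gamma)(1-\cos\xi)+\beta\sin\xi+\alpha,\qquad
V=Ae^{-st}\cos\theta,\qquad s\geq0,
\]
with $A,\xi,\theta$ as in~\eqref{eq:exc}. The minimum of $U$ over $\xi$ is
$\alpha+(t+\gamma)-\sqrt{(t+\gamma)^2+\beta^2}$, which tends to $\alpha$. The
test at $\xi=0$ gives $\alpha>0$, and also $\alpha\geq A$ if $s=0$. As $f$ is not
ultimately positive, we must have $s=0$ and $\alpha=A$. If $\beta$ were $0$,
Lemma~\ref{lem:three} would give $f\geq(1-\cos\xi)+A(1+\cos\theta)>0$ for large
$t$. So $f$ is exceptional.

\medskip\noindent
\emph{Case II: $d=0$ and $\Psi_0\equiv0$.}
We show that this case is impossible. We first claim that all roots of $f$ are
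simple and that
\[
V=Q(t,x)\cos\theta,
\]
where $Q$ is the lift of a single term and the phase $\theta$ involves $y$.
By~\eqref{eq:orders} there are two possibilities.
\begin{itemize}
\item If $\ord V=2$, then $V$ is a single term, so it has the stated form, and
it does not contribute to $\Psi$. Thus the leading part of $W$ vanishes at
$x_0$, and $W$ has a pair of non-real roots. As $\ord W\leq3$, its roots are
simple.
\item If $\ord V=4$, then $W$ has order $1$. It does not contribute to $\Psi$,
because $\Psi_0$ has mean zero. So $\Psi$ consists of two terms of $V$ that
cancel at $x=x_0$. They have the same amplitude and, up to sign, their phases
depend on $y$ in the same way. Hence
\[
V=Ae^{-st}(\cos\theta_1+\cos\theta_2)
=2Ae^{-st}\cos\frac{\theta_1-\theta_2}{2}\,\cos\frac{\theta_1+\theta_2}{2},
\]
with $\theta_1-\theta_2$ independent of $y$. This has the stated form once we
halve the frequency basis, which does not affect the test.
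\end{itemize}

For large $t$, let $\eta(t)$ be the least $\eta\geq0$ such that
$|Q(t,x)|\leq(1+\eta)U(t,x)$ for all $x$. By choosing $y$ we can make
$\cos\theta$ equal to $1$ or $-1$, so the test gives $\eta(t)\to0$. Since all
roots are simple, Lemma~\ref{lem:rate} applies and $\eta(t)=\expsmall$. For
large $t\in B$, at the point $z(t)$ we have
\[
0<U\leq|Q|\,|\cos\theta|\leq(1+\eta)\,U\,|\cos\theta|,
\]
so $\sin^2\theta\leq2\eta$. By~\eqref{eq:small}, the nonnegative trigonometric
polynomial $\Theta=\Phi+\sin^2\theta$ therefore satisfies
$\Theta(z(t))=\expsmall$ for $t\in B$. Since $\ord\Phi\leq5$
by~\eqref{eq:orders}, $\Theta$ has at most three frequencies, and they are not
all commensurable. This contradicts Lemma~\ref{lem:three}.
\end{proof}

\end{document}
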